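# Robust Stability of Cascaded Two-Port Networked Systems with Nonlinear Plant and Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** A networked control system (NCS) is studied in which a plant and a controller, both possibly nonlinear and unstable, communicate through cascaded two-port channels with norm-bounded nonlinear perturbations. The nominal loop is assumed to be well-posed and recurrent, a weak form of fading memory that every stable linear time-invariant loop has. The worst-case stability margin of the NCS is determined exactly. Robust stability is shown to be equivalent to the separation of two planar sets, and also to a small-gain inequality with one scalar parameter, whatever the number of channels. If the plant or the controller is positively homogeneous, the condition reduces to the known "arcsin" inequality. Otherwise that inequality can fail to ensure stability. For each $b\in(0,1/2)$, a Lipschitz loop with margin $b$ is constructed for which the exact condition on the uncertainty bounds $r_j$ is $\prod_j(1+r_j)<1+b$.

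## I. Introduction

When a control loop is closed over a chain of relays, each link distorts the signals it carries and couples the two directions of transmission. The designer needs to know how these errors accumulate and how much of them the loop can tolerate. We study this question for nonlinear plants and controllers.

The links are modeled as two-port networks, following Gu and Qiu [3]. The $j$-th of $l$ links has transmission matrix $I+\Delta_j$, where $\Delta_j$ is causal, possibly nonlinear and time-varying, and has gain at most $r_j<1$. For a stable loop formed by a linear time-invariant (LTI) plant $P$ and controller $C$, Zhao, Khong and Qiu [1, Theorem 2] showed that the NCS is robustly stable if and only if

$$\sum_{j=1}^l\arcsin r_j<\arcsin b_{P,C},\tag{1}$$

where $b_{P,C}$ is the nominal stability margin. Inequalities of this type originate with Qiu and Davison [4], and LTI channels are treated in [5]. The strongest version known to us is [2, Theorem 1]. It removes a surjectivity assumption of [1] and adds gap uncertainty in the plant and controller, which remain finite-dimensional and LTI.

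We remove the assumption that $P$ and $C$ are LTI. Two steps of the earlier argument are then unavailable. The graphs are no longer cones, so angles do not suffice to describe their separation. There is also no worst frequency at which to build a destabilizing perturbation. For well-posed nominal loops that are recurrent (Definition 2), we prove the following.

- The worst-case margin of the NCS is given by an exact formula. Robust stability is equivalent to a small-gain test with one scalar parameter (Theorem 2).
- Condition (1) remains necessary and sufficient if just one of $P$ and $C$ is linear, or merely positively homogeneous (Corollary 1).
- Condition (1) is not sufficient in general. For margins below $1/2$, the best condition that depends only on the margin and the bounds $r_j$ is obtained by replacing $\arcsin(\cdot)$ with $\ln(1+\cdot)$ (Theorem 3).

Gap-type uncertainty in $P$ and $C$ can be included as well (Corollary 2). Recurrence is used only for the converse statements, and it cannot be omitted from them.

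Several earlier ideas enter the proofs. With one channel, the stability question is that of the necessity of the small-gain condition, which was studied under fading memory in [6], [7]. Replaying a signal at widely separated times is the method of those papers and of [8], [9], which treat structured perturbations of LTI systems. Related S-procedures for nonlinear systems use one multiplier for each integral constraint [10]. Our planar coordinates and their product rule come from scaled relative graphs [11]; see [12], [13] for sufficient feedback stability conditions of this kind. The boundary of a product of disks was described in [14]. The sufficiency of the logarithmic condition also follows by iterating the nonlinear gap theorem of Georgiou and Smith [15], so the new part of Theorem 3 is its sharpness.

Section II fixes the definitions and describes the uncertainty sets. Section III proves a separation theorem for the nominal loop, and Section IV applies it to the NCS. Section V concludes. Two proofs are deferred to the appendices.

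## II. Preliminaries

### A. Open-loop Systems

Let $\mathcal L_{2e}$ be the space of real vector-valued signals on $[0,\infty)$ that are square integrable on bounded intervals. Write $\|x\|_W$ for the $\mathcal L_2$ norm on an interval $W$, and $\|x\|_\tau$ when $W=[0,\tau]$. Let $S_t$ denote the delay by $t$.

A *system* is a causal operator $P:\mathcal L_{2e}\to\mathcal L_{2e}$ with $P0=0$. Its gain $\|P\|$ is the least constant such that $\|Pu\|_\tau\le\|P\|\,\|u\|_\tau$ for all $u$ and $\tau$. The gain may be infinite, and no continuity is assumed.

### B. Closed-loop Systems

The graph of the plant and the inverse graph of the controller are

$$\mathcal G_P=\{(u,Pu):u\in\mathcal L_{2e}\},\qquad \mathcal G'_C=\{(Cy,y):y\in\mathcal L_{2e}\}.$$

An element $(x,z)$ of $\mathcal G_P\times\mathcal G'_C$ is called a *nominal pair*.

**Definition 1.** The loop $[P,C]$ is *well-posed* if $(x,z)\mapsto x-z$ is a bijection from $\mathcal G_P\times\mathcal G'_C$ onto $\mathcal L_{2e}$ with a causal inverse.

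We then call $(x,z)$ the *response* to the input $g=x-z$, and write $x=\Pi g$. The map $\Pi$ is the parallel projection of [16], and the loop is stable if $\|\Pi\|<\infty$. For real $c$, let

$$b_{P,C}(c)=\inf\frac{\|z-cx\|_\tau}{\|x\|_\tau},$$

where the infimum is over nominal pairs and times with $\|x\|_\tau>0$. The usual stability margin is $b_{P,C}:=b_{P,C}(1)=\|\Pi\|^{-1}$.

### C. Uncertainty Sets

For vectors $x\ne0$ and $z$ in a real Hilbert space, let $\zeta(x,z)$ be the complex number with

$$|\zeta|=\frac{\|z\|}{\|x\|},\qquad \operatorname{Re}\zeta=\frac{\langle x,z\rangle}{\|x\|^2},\qquad \operatorname{Im}\zeta\ge0 .$$

Its argument is the angle between $x$ and $z$, and $\|z-cx\|=|\zeta-c|\,\|x\|$ for real $c$. The Gram matrix of $(x,z)$ is $\|x\|^2\Gamma(\zeta)$, where

$$\Gamma(\zeta)=\begin{bmatrix}1&\operatorname{Re}\zeta\\ \operatorname{Re}\zeta&|\zeta|^2\end{bmatrix}.$$

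In particular, $\zeta$ is a continuous function of the Gram matrix. In dimension at least two, there is a real-linear isometry $J$ from $\mathbb C$ into the space such that

$$J(a)=x,\qquad J(a\zeta)=z,\qquad a=\|x\|.\tag{2}$$

Let $\mathcal D(r)=\{\kappa\in\mathbb C:|\kappa-1|\le r\}$. Given $r_1,\dots,r_l\in[0,1)$, define

$$\mathcal K=\mathcal D(r_1)\cdots\mathcal D(r_l)=\{\kappa_1\cdots\kappa_l:\kappa_j\in\mathcal D(r_j)\}.$$

This set is compact and symmetric about the real axis. It contains $1$ and does not contain $0$. The next three properties are proved in Appendix A.

**Property 1.** Let $x\ne0$ and $z$ lie in a real Hilbert space of dimension at least two. Then $\zeta(x,z)\in\mathcal K$ if and only if there is a chain $x=x_0,x_1,\dots,x_l=z$ with $\|x_j-x_{j-1}\|\le r_j\|x_{j-1}\|$ for all $j$.

**Property 2.** The cone $\{a\Gamma(\kappa):a\ge0,\ \kappa\in\mathcal K\}$ is convex. Hence so is $\Gamma(\mathcal K)$.

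**Property 3.** Let all $r_j>0$. For real $c$, the number $\gamma(c):=\max_{\kappa\in\mathcal K}|\kappa-c|$ equals $\max_{0\le\varphi\le\pi}|\rho(\varphi)e^{i\theta(\varphi)}-c|$, where

$$\theta(\varphi)=\sum_{j=1}^l\arcsin(r_j\sin\varphi),\qquad \rho(\varphi)=\prod_{j=1}^l\Big(r_j\cos\varphi+\sqrt{1-r_j^2\sin^2\varphi}\Big).\tag{3}$$

From now on the channel bounds $r_j$ lie in $(0,1)$.

## III. Recurrent Feedback Interconnections

The following property takes the place of linearity and time invariance.

**Definition 2.** A well-posed loop is *recurrent* if, for every compactly supported $g\in\mathcal L_2$, every $e\in\mathcal L_{2e}$ and every $T>0$,

$$\liminf_{t\to\infty}\|\Pi(g+S_te)-S_t\Pi e\|_{[t,t+T]}=0 .$$

No rate or uniformity is required. A stable LTI loop is recurrent, because the expression inside the norm is $\Pi g\in\mathcal L_2$. The same holds for a stable linear periodic loop, with $t$ a multiple of the period. A time-invariant nonlinear state-space loop, started at an equilibrium, is recurrent under two conditions: its state converges to that equilibrium after every compactly supported input, and its response on bounded intervals is $\mathcal L_2$-continuous in the initial state.

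We use recurrence as follows. Suppose a compactly supported input $g$ has been chosen. Take a nominal pair $(x^\circ,z^\circ)$ and a time $T$. There are arbitrarily late windows $W=[t,t+T]$ such that, after setting $g=S_t(x^\circ-z^\circ)$ on $W$, the response on $W$ is as close as desired to $(S_tx^\circ,S_tz^\circ)$. The response before $t$ does not change. We call this step a *replay* of the pair on $[0,T]$.

Write $\zeta_W(x,z)$ for $\zeta$ computed in $\mathcal L_2(W)$. Define

$$\mathcal R=\{\zeta_{[0,\tau]}(x,z):(x,z)\text{ is a nominal pair},\ \|x\|_\tau>0\},$$

$$\beta=\inf_{\zeta\in\mathcal R,\ \kappa\in\mathcal K}\Big|1-\frac{\zeta}{\kappa}\Big|.\tag{4}$$

Then $b_{P,C}(c)$ is the distance from $c$ to $\mathcal R$. Taking $z=0$ shows that $0\in\mathcal R$, so $\beta\le1$. A *nominal Gram matrix* is the Gram matrix of a nominal pair on some interval $[0,\tau]$.

**Lemma 1.** Let $[P,C]$ be recurrent, and let $G$ be a finite sum of nominal Gram matrices. There are nominal Gram matrices $G'+a\Gamma(1)$, with $a\ge0$, in which $G'$ is positive semidefinite and arbitrarily close to $G$.

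*Proof.* Replay the summands one after another, and let $G'$ be the sum of the Gram matrices on the windows. Outside the windows the input is zero, so $x=z$. Those times contribute a nonnegative multiple of $\Gamma(1)$. ∎

**Theorem 1.** For a recurrent loop, the following are equivalent:

1. $\beta>0$;
2. $\overline{\mathcal R}\cap\mathcal K=\emptyset$;
3. $\gamma(c)<b_{P,C}(c)$ for some $c>0$.

The implications $3)\Rightarrow2)\Leftrightarrow1)$ hold without recurrence.

*Proof.* Statements 1) and 2) are equivalent because $\mathcal K$ is compact and $0\notin\mathcal K$. Under 3), a circle centered at $c$ strictly separates $\mathcal K$ from $\overline{\mathcal R}$, which gives 2).

Now assume 1). Fix $s\in(0,\beta)$ and put $\mathcal K'=\mathcal K\,\mathcal D(s)$. This set contains a neighborhood of $\mathcal K$ and, by (4), does not meet $\mathcal R$. Let $\mathcal N$ be the closed convex cone generated by the nominal Gram matrices. We claim that $\mathcal N\cap\Gamma(\mathcal K)=\emptyset$.

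Otherwise some $\Gamma(\kappa)$, $\kappa\in\mathcal K$, is a limit of positive rational combinations of nominal Gram matrices. Clearing denominators gives a finite sum $G$ of such matrices that is a positive multiple of $\Gamma(\kappa')$, with $\kappa'$ interior to $\mathcal K'$. In Lemma 1 we can therefore take $G'$ to be a positive multiple of an element of $\Gamma(\mathcal K')$. Since $1\in\mathcal K'$, Property 2 shows that the nominal Gram matrix $G'+a\Gamma(1)$ has the same form. Thus $\mathcal R$ meets $\mathcal K'$, a contradiction.

The set $\Gamma(\mathcal K)$ is compact and convex. By strict separation, there is a real symmetric matrix $Q$ with

$$\operatorname{tr}(QG)\ge0\quad(G\in\mathcal N),\qquad \operatorname{tr}(Q\Gamma(\kappa))<0\quad(\kappa\in\mathcal K).$$

The nominal pairs $(0,z)$ show that $Q_{22}\ge0$. Adding a small positive multiple of the identity preserves both inequalities, so we may normalize $Q_{22}=1$. With $c=-Q_{12}$,

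$$\operatorname{tr}(Q\Gamma(\zeta))=|\zeta-c|^2-(c^2-Q_{11}).$$

Hence $\gamma(c)^2<c^2-Q_{11}\le b_{P,C}(c)^2$. Finally, $1\in\mathcal K$ and $0\in\mathcal R$ give $|1-c|<|c|$, so $c>0$. ∎

## IV. Networked Robust Stability with Nonlinear Plant and Controller

### A. Cascaded Two-Port Channels

A tuple of systems $\Delta=(\Delta_1,\dots,\Delta_l)$ is *admissible* if $\|\Delta_j\|\le r_j$ for all $j$. As in [1], [2], a disturbance $d$ may enter at any junction $k\in\{0,\dots,l\}$. A *trajectory at junction $k$* is a solution in $\mathcal L_{2e}$ of

$$\begin{aligned}
&x_0\in\mathcal G_P, && x_j=(I+\Delta_j)x_{j-1}\quad(1\le j\le k),\\
&z_l\in\mathcal G'_C, && z_j=(I+\Delta_j)z_{j-1}\quad(k<j\le l),\\
&d=x_k-z_k .
\end{aligned}\tag{5}$$

The NCS is *well-posed* if, for every $k$ and $d$, there is a unique trajectory and it depends causally on $d$. Define

$$b_k(\Delta)=\inf\frac{\|d\|_\tau}{\|x_k\|_\tau},$$

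where the infimum is over trajectories at junction $k$ and times with $\|x_k\|_\tau>0$.

**Definition 3.** The NCS is *stable* if $b_k(\Delta)>0$ for every $k$.

We have $(1-r_j)\|v\|_\tau\le\|(I+\Delta_j)v\|_\tau\le(1+r_j)\|v\|_\tau$ for all $v$. Stability therefore means that every signal in (5) is bounded by a constant times $\|d\|_\tau$. For a well-posed NCS this is the finite-gain stability of [1], [2], and $b_k(\Delta)$ is the margin of the equivalent loop at junction $k$.

### B. Exact Robust Stability Condition

**Theorem 2.** Let $[P,C]$ be well-posed.

(a) For every admissible $\Delta$ and every $k$, we have $b_k(\Delta)\ge\beta$.

(b) If $[P,C]$ is recurrent, then for every $k$ there is an admissible linear, possibly time-varying, $\Delta$ for which the NCS is well-posed and $b_k(\Delta)=\beta$.

(c) If $[P,C]$ is recurrent, the NCS is stable for all admissible $\Delta$ if and only if $\overline{\mathcal R}\cap\mathcal K=\emptyset$. Equivalently, with $\rho$ and $\theta$ as in (3),

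$$\max_{0\le\varphi\le\pi}\big|\rho(\varphi)e^{i\theta(\varphi)}-c\big|<b_{P,C}(c)\quad\text{for some }c>0.\tag{6}$$

For a recurrent loop, the worst-case margin is thus attained, and it depends neither on the junction nor on the order of the channels. By (b), statement (c) is unchanged if only perturbations giving a well-posed NCS are admitted.

The proof needs a causal interpolation lemma, a variant of those used in model validation [17].

**Lemma 2.** Let $0=t_0<t_1<\cdots$ tend to infinity, and let $r>0$. Suppose $v,w\in\mathcal L_{2e}$ satisfy $\|w\|_{t_{m+1}}\le r\|v\|_{t_m}$ for all $m\ge0$. Then there is a linear operator $\Delta$ with $\Delta v=w$ and

$$\|\Delta f\|_{t_{m+1}}\le r\|f\|_{t_m}\qquad(f\in\mathcal L_{2e},\ m\ge0).\tag{7}$$

In particular, $\Delta$ is causal and $\|\Delta\|\le r$.

*Proof.* By scaling, take $r=1$. Let $f^{(m)}$ denote the restriction of $f$ to $B_m=[t_{m-1},t_m)$. Put $\sigma_m=(\|v\|_{t_m}^2-\|w\|_{t_{m+1}}^2)^{1/2}$. Then $w^{(1)}=0$, $\sigma_0=0$, and

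$$\sigma_m^2+\|w^{(m+1)}\|^2=\sigma_{m-1}^2+\|v^{(m)}\|^2\qquad(m\ge1).$$

So there is a linear contraction $U_m:\mathbb R\oplus\mathcal L_2(B_m)\to\mathbb R\oplus\mathcal L_2(B_{m+1})$, of rank at most one, that maps $(\sigma_{m-1},v^{(m)})$ to $(\sigma_m,w^{(m+1)})$. Define $h=\Delta f$ by

$$s_0=0,\qquad h^{(1)}=0,\qquad (s_m,h^{(m+1)})=U_m(s_{m-1},f^{(m)}).$$

Induction gives $\Delta v=w$. Summing the contraction inequalities gives (7). ∎

*Proof of Theorem 2.* (a) Take a trajectory at junction $k$ and a time with $\|x_k\|_\tau>0$. Put $s=\|d\|_\tau/\|x_k\|_\tau$. Since $\beta\le1$, we may assume $s<1$. On $[0,\tau]$, the signals $x_0,\dots,x_k,z_k,\dots,z_l$ form a chain with bounds $r_1,\dots,r_k,s,r_{k+1},\dots,r_l$. Moreover, $x_0\neq0$ there, because $x_k\ne0$. By Property 1, the point $\zeta_{[0,\tau]}(x_0,z_l)$ of $\mathcal R$ lies in $\mathcal K\,\mathcal D(s)$. Hence $\beta\le s$.

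(b) Choose $\zeta_n\in\mathcal R$ and $\kappa_n=\kappa_{n,1}\cdots\kappa_{n,l}$, with $\kappa_{n,j}\in\mathcal D(r_j)$, such that

$$\beta_n:=|1-\zeta_n/\kappa_n|\to\beta .$$

Each $\zeta_n$ comes from a nominal pair on a bounded interval. Let $a_n>0$ be the norm of its first member on that interval. We construct the signals first and the perturbations afterwards.

*Step 1: Two kinds of windows.* We build an input $g$ to the nominal loop, with response $(x,z)$. It vanishes outside a sequence of bounded windows. The first window starts after time $1$, and consecutive windows are at least one time unit apart. By causality, the windows can be filled one at a time.

A *replay window of type $n$* is a window $W$ on which

$$a_n/2\le\|x\|_W\le2a_n,\qquad |\zeta_W(x,z)-\zeta_n|\le|\kappa_n|/n .\tag{8}$$

Recurrence allows us to append such a window at any stage.

A *charging window of level $M$* is a window $W$ with $\|x\|_W\ge M$ and $\|z\|_W\ge M$. To append one, take the response to the input built so far and any later window $W$. On $W$, replace the plant input and the controller input by signals of norm $M$. The resulting nominal pair agrees with the old one before $W$. Define $g$ on $W$ as the difference of its members. By Definition 1, the response to $g$ equals this pair up to the end of $W$.

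*Step 2: The network signals.* Outside replay windows, put $x_j=x$ for $j\le k$ and $z_j=z$ for $j\ge k$. On a replay window $W$ of type $n$, take $J$ and $a=\|x\|_W$ as in (2), and put

$$x_j=J(a\,\kappa_{n,1}\cdots\kappa_{n,j}),\qquad z_j=J\Big(\frac{a\,\zeta_W(x,z)}{\kappa_{n,j+1}\cdots\kappa_{n,l}}\Big).$$

Empty products equal $1$, so $x_0=x\in\mathcal G_P$ and $z_l=z\in\mathcal G'_C$. Let $d=x_k-z_k$. The input and the required output of $\Delta_j$ are

$$(v_j,w_j)=\begin{cases}(x_{j-1},\,x_j-x_{j-1}),&j\le k,\\ (z_{j-1},\,z_j-z_{j-1}),&j>k.\end{cases}$$

Each $w_j$ vanishes outside the replay windows, and $d$ vanishes outside all windows. On a replay window of type $n$, (8) gives

$$\|w_j\|_W\le r_j\|v_j\|_W\le r_jM_n,\tag{9}$$

$$\|d\|_W\le(\beta_n+1/n)\|x_k\|_W,\qquad \|x_k\|_W\ge\frac{a_n}{2}\prod_{j=1}^l(1-r_j).\tag{10}$$

Here $M_n$ is a constant determined by $a_n$, $\zeta_n$ and the bounds $r_j$. It does not depend on the window or on the earlier history.

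*Step 3: The schedule.* For $n=1,2,\dots$, append one charging window of level $M_n$, followed by $N_n$ replay windows of type $n$. Let $\tau_n$ be the end of the last of these. The energy of $d$ up to the end of the charging window is finite and does not depend on $N_n$. By (10), we can choose $N_n$ so large that this energy is at most $n^{-2}\|x_k\|_{\tau_n}^2$. Then

$$\frac{\|d\|^2_{\tau_n}}{\|x_k\|^2_{\tau_n}}\le n^{-2}+(\beta_n+1/n)^2\longrightarrow\beta^2 .\tag{11}$$

*Step 4: The perturbations.* Let $t_0=0$, and let $t_1<t_2<\cdots$ list the endpoints of all windows. We claim that $\|w_j\|_{t_{m+1}}\le r_j\|v_j\|_{t_m}$ for all $m$.

By (9), the energy of $w_j$ up to $t_m$ is at most $r_j^2$ times the energy of $v_j$ on the replay windows completed by $t_m$. The interval $[t_m,t_{m+1}]$ contributes to $w_j$ only if it is a replay window, say of type $n$. Its contribution is then at most $r_j^2M_n^2$. This is at most $r_j^2$ times the energy of $v_j$ on the preceding charging window, which was not counted above. The claim follows.

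Lemma 2 now gives admissible linear $\Delta_j$ with $\Delta_jv_j=w_j$. The signals of Step 2 form a trajectory for this $\Delta$, so (11) and part (a) yield $b_k(\Delta)=\beta$.

*Step 5: Well-posedness.* Consider any junction and any $d$, and again write $w_j$ for the output of $\Delta_j$. Equations (5) give

$$x_0-z_l=d-\sum_jw_j .$$

By (7), the $w_j$ vanish on $[0,t_1]$, and their values on $[0,t_{m+1}]$ are determined by the signals on $[0,t_m]$. Nominal well-posedness then determines $x_0$ and $z_l$ on $[0,t_{m+1}]$, causally in $d$. The other signals follow by adding or subtracting the $w_j$. Induction on $m$ gives existence, uniqueness and causality.

(c) By (a) and (b), robust stability is equivalent to $\beta>0$. Apply Theorem 1 and Property 3. ∎

**Remark 1.** Recurrence cannot be omitted from (b) or (c). Let $l=1$ and $P=0$. Let $(Cy)(t)=Ay(t-1)$ for $t\in[1,2]$, and $(Cy)(t)=0$ otherwise. The pairs $x=(Cy,0)$, $z=(Cy,y)$, with $y$ supported on $[0,1]$, show that $\mathcal R$ meets $\mathcal K$ if $A\ge1/r_1$.

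Nevertheless, at either junction, the plant input $u$ and the controller input $y$ satisfy

$$(1-r_1)\|u\|_\tau\le\|Cy\|_\tau+2\|d\|_\tau,\qquad \|y\|_\tau\le r_1\|u\|_\tau+2\|d\|_\tau .$$

For $\tau\le1$, these inequalities bound $y$ in terms of $d$. That bounds $Cy$ for all times, so the NCS is stable for every admissible $\Delta$.

### C. Conditions in Terms of the Stability Margin

A system is *positively homogeneous* if $P(\lambda u)=\lambda Pu$ for all $\lambda>0$. The next result contains the criterion of [1] as the case of a stable LTI loop.

**Corollary 1.** Let $[P,C]$ be recurrent, and let $P$ or $C$ be positively homogeneous. Put $\alpha=\sum_j\arcsin r_j$. Then, for every $k$,

$$\min_\Delta b_k(\Delta)=\sin\max\{0,\ \arcsin b_{P,C}-\alpha\}.$$

In particular, the NCS is stable for all admissible $\Delta$ if and only if (1) holds.

*Proof.* One of the graphs is a cone, so $\mathcal R$ is a union of rays from the origin. Let $\theta_0$ be the infimum of their arguments. Apply Lemma 1 to the sum of the Gram matrices of two nonzero pairs $(x,0)$ and $(0,z)$. The resulting matrices have diagonal entries bounded away from zero and off-diagonal entry at least $-\varepsilon$, for any $\varepsilon>0$. Hence $\theta_0\le\pi/2$.

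The distance from $1$ to a ray at angle $\vartheta\in[0,\pi]$ from the positive axis is $\sin\min\{\vartheta,\pi/2\}$. Thus $b_{P,C}=\sin\theta_0$. The arguments of the points of $\mathcal K$ fill $[-\alpha,\alpha]$ modulo $2\pi$, so (4) gives $\beta=\sin\max\{0,\theta_0-\alpha\}$. Apply Theorem 2. ∎

Without homogeneity, the moduli of the points of $\mathcal R$ matter as well as their arguments.

**Theorem 3.** If $[P,C]$ is well-posed and

$$\sum_{j=1}^l\ln(1+r_j)<\ln(1+b_{P,C}),\tag{12}$$

then the NCS is stable for all admissible $\Delta$. For every $b\in(0,1/2)$, there is a recurrent loop with $b_{P,C}=b$ for which (12) is also necessary, for all $l$ and all $r_1,\dots,r_l$. Its plant and controller are time-invariant and Lipschitz on $\mathcal L_2$.

*Proof.* Expanding the product $\kappa_1\cdots\kappa_l$ in the variables $\kappa_j-1$ gives $\gamma(1)=\prod_j(1+r_j)-1$. So (12) says that $\gamma(1)<b_{P,C}(1)$, and sufficiency follows from Theorems 1 and 2(a).

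Appendix B constructs a loop with the stated regularity, with $b_{P,C}=b$ and $1+b\in\overline{\mathcal R}$. If (12) fails, then $1+b\in[1,\prod_j(1+r_j)]\subset\mathcal K$. Theorem 2(c) then gives a destabilizing perturbation. ∎

For example, take $b=0.44$ and $r_1=r_2=0.2$. Condition (1) holds, since $2\arcsin0.2<0.41$ and $\arcsin0.44>0.45$. However, $1.2^2=1+b$, so this NCS can be destabilized.

### D. Simultaneous Uncertainties in the Plant and Controller

Let $\mathcal B(P,r)$ be the set of systems $\tilde P$ with the following property: for each $\tilde x\in\mathcal G_{\tilde P}$ and each $\tau$, some $x\in\mathcal G_P$ satisfies $\|\tilde x-x\|_\tau\le r\|x\|_\tau$. Define $\mathcal B(C,r)$ in the same way. These are finite-horizon versions of the directed gap balls of [15]. They differ from the LTI balls of [2], and they contain nonlinear systems.

**Corollary 2.** Let $[P,C]$ be recurrent, let $r_p,r_c\in(0,1)$, and put

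$$\tilde{\mathcal K}=(1-r_c^2)^{-1}\,\mathcal D(r_p)\,\mathcal K\,\mathcal D(r_c).$$

At each junction, the least margin over $\tilde P\in\mathcal B(P,r_p)$, $\tilde C\in\mathcal B(C,r_c)$ and admissible $\Delta$ is given by (4) with $\tilde{\mathcal K}$ in place of $\mathcal K$. Thus all these NCSs are stable if and only if $\overline{\mathcal R}\cap\tilde{\mathcal K}=\emptyset$. If $P$ or $C$ is positively homogeneous, this condition is

$$\arcsin r_p+\arcsin r_c+\sum_j\arcsin r_j<\arcsin b_{P,C}.$$

*Proof.* Expanding squares shows that

$$\|\tilde z-z\|\le r_c\|z\|\iff\|(1-r_c^2)z-\tilde z\|\le r_c\|\tilde z\|.\tag{13}$$

The chain in the proof of Theorem 2(a) therefore extends to $x,x_0,\dots,z_l,(1-r_c^2)z$, where $(x,z)$ is a nominal pair and the additional bounds are $r_p$ and $r_c$. Property 1 gives the lower bound.

For attainment, carry out Steps 1–4 with one more stage at each end, with factors in $\mathcal D(r_p)$ and $(1-r_c^2)^{-1}\mathcal D(r_c)$. For the last stage use $(v,w)=(z,z_l-z)$, which satisfies (9) by (13). This yields additional operators $\Delta_p$ and $\Delta_c$ satisfying (7).

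The set $(I+\Delta_p)\mathcal G_P$ is the graph of a system. Indeed, on each interval $[t_m,t_{m+1}]$ the output of $\Delta_p$ is already known from the past. The perturbed input thus determines the input of $P$, and then the perturbed output, causally. This system lies in $\mathcal B(P,r_p)$. Likewise, $(I+\Delta_c)\mathcal G'_C$ defines a member of $\mathcal B(C,r_c)$, and (11) gives attainment.

The last assertion follows as in Corollary 1, since a positive factor does not change arguments. ∎

### E. Scalability of the Condition

The two sides of (6) can be evaluated separately. The right side involves only $P$ and $C$. For $\lambda\ge0$, the bound $b_{P,C}(c)\ge\lambda$ is the single dissipation inequality

$$\int_0^\tau\big(|z-cx|^2-\lambda^2|x|^2\big)\,dt\ge0$$

for all nominal pairs and all $\tau$. The left side involves only the channels, through $\theta(\varphi)$ and $\ln\rho(\varphi)$. By (3), both are sums with one term per channel. Inserting, removing or replacing a channel changes one term of each sum and leaves the function $b_{P,C}(\cdot)$ as it was.

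## V. Conclusion

For well-posed recurrent loops with a nonlinear plant and controller, we have found the exact worst-case margin of the cascaded two-port NCS and a necessary and sufficient stability test with one scalar parameter. The "arcsin" inequality is the form this test takes when one graph is a cone, and it can fail otherwise. We have not determined whether (12) is sharp for margins of $1/2$ or more. For loops that are not recurrent, condition (6) is sufficient but need not be necessary.

## Appendix A. Proofs of Properties 1, 2 and 3

*Property 1.* All members of a chain are nonzero, since $r_j<1$. Write $\zeta(x_{j-1},x_j)=\rho_je^{i\theta_j}\in\mathcal D(r_j)$. By the triangle inequality for angles, the angle between $x$ and $z$ is $\lambda\sum_j\theta_j$ for some $\lambda\in[0,1]$. Decreasing the argument does not increase the distance to $1$, so $\rho_je^{i\lambda\theta_j}\in\mathcal D(r_j)$. The product of these numbers is $\zeta(x,z)$.

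Conversely, if $\zeta(x,z)=\kappa_1\cdots\kappa_l$ with $\kappa_j\in\mathcal D(r_j)$, use (2) and put $x_j=J(a\kappa_1\cdots\kappa_j)$. ∎

*Property 2.* By Property 1, the nonzero elements of the cone are exactly the Gram matrices of the endpoints of chains. The orthogonal direct sum of two chains is a chain with the same bounds, and the Gram matrices add. The set $\Gamma(\mathcal K)$ is the slice of the cone on which the first diagonal entry is $1$. ∎

*Property 3.* Let $\kappa=\kappa_1\cdots\kappa_l$ maximize $|\kappa-c|$. Then $\kappa\ne c$, and we let $\varphi$ be the argument of $(\kappa-c)/\kappa$.

If only the $j$-th factor varies, the product ranges over a disk centered at $\kappa/\kappa_j$. At a point of this disk farthest from $c$, the outward radius points away from $c$. So $|\kappa_j-1|=r_j$, and $\kappa-\kappa/\kappa_j$ is a positive multiple of $\kappa-c$. Hence $(\kappa_j-1)/\kappa_j$ has argument $\varphi$.

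Write $\kappa_j=\rho_je^{i\theta_j}$ with $|\theta_j|<\pi/2$. Then $\kappa_j=1+r_je^{i(\varphi+\theta_j)}$, or equivalently

$$\sin\theta_j=r_j\sin\varphi,\qquad \rho_j=\cos\theta_j+r_j\cos\varphi .$$

Conversely, these equations define a point of $\mathcal D(r_j)$ for every $\varphi$. Conjugation allows us to restrict $\varphi$ to $[0,\pi]$. ∎

## Appendix B. Construction for Theorem 3

Fix $b\in(0,1/2)$ and put $\mu=b(1+b)$. The plant has two inputs, identified with one complex signal $u$, and one real output:

$$(Pu)(t)=f(u(t-1)),\qquad f(u)=\max\{0,\,1-2|u-1|\}.$$

Here $u(t)=0$ for $t<0$. The controller is $(Cy)(t)=\psi(y(t))$, with $\psi:\mathbb R\to\mathbb C$ chosen below.

**An auxiliary bound.** For $\omega\in\mathbb C$, define

$$F(\omega)=\inf_{u\in\mathbb C}\big\{|u-\omega|^2-b^2|u|^2-\mu f(u)^2\big\}.$$

Since $f(u)\le|u|$ and $\mu\le1-b^2$, we have $F(0)\ge0$.

Suppose $R=|\omega-1|\in[b,1]$, and write $\delta=|u-1|$. If $\delta\le1/2$, then $f(u)^2\le1-2\delta$. The expression in braces, increased by $\mu$, is then at least

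$$\begin{aligned}(R-\delta)^2-b^2(1+\delta)^2+2\mu\delta&=R^2-b^2-2(R-b)\delta+(1-b^2)\delta^2\\ &\ge(R-b)\Big(2b-\frac{b^2(R-b)}{1-b^2}\Big)\ \ge\ b(R-b).\end{aligned}$$

If $\delta>1/2$, then $f(u)=0$ and the expression is at least $-b^2|\omega|^2/(1-b^2)$. Therefore

$$F(\omega)+\mu\ge\min\Big\{b(R-b),\ \mu-\frac{b^2|\omega|^2}{1-b^2}\Big\}.\tag{14}$$

**The controller.** Because $b<1/2$, the second term in (14) is positive when $|\omega|=1+b$. Choose $R_0\in(b,1)$ so that it is still positive when $|\omega|=1+R_0$.

Let $\omega(\sigma)$, $0\le\sigma\le1$, be the constant-speed path that runs along the real axis from $1+b$ to $1+R_0$, then along a semicircle centered at $1$ to $1-R_0$, and then along the real axis to $0$. On this path $|\omega|\le1+R_0$ and $R\le1$, and $R-b$ is at least a positive constant times $\sigma$. By (14), there is $\eta>0$ with

$$F(\omega(\sigma))\ge-\mu+\eta\sigma .$$

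Put $L=\max\{1/b,\,2b/\eta\}$ and

$$\sigma(y)=\min\big\{1,\max\{0,L(1+b-y)\}\big\},\qquad \psi(y)=\omega(\sigma(y)).$$

The function $\psi$ is Lipschitz, vanishes for $y\le1$, and satisfies $\psi(1+b)=1+b$. Furthermore,

$$F(\psi(y))+\frac{by^2}{1+b}\ge0\qquad(y\in\mathbb R).\tag{15}$$

If $\sigma(y)=1$, this follows from $F(0)\ge0$. Otherwise it follows from

$$\frac{by^2}{1+b}\ge\mu+2b(y-1-b)\ge\mu-\eta\,\sigma(y).$$

**The margin.** Take a nominal pair $x=(u,p)$, $z=(\psi(y),y)$, where $p=Pu$. Pointwise,

$$(p-y)^2-b^2p^2+\mu p^2=(p-y)^2+bp^2\ge\frac{by^2}{1+b}.$$

Combining this with the definition of $F$ and (15) gives

$$|x(t)-z(t)|^2-b^2|x(t)|^2\ge\mu\big(f(u(t))^2-f(u(t-1))^2\big).$$

The right side has a nonnegative integral over every $[0,\tau]$, so $b_{P,C}\ge b$. The constant inputs $u=1$ and $y=1+b$ give $z(t)=(1+b)x(t)$ for $t\ge1$. Letting $\tau\to\infty$ shows that $1+b\in\overline{\mathcal R}$, and hence $b_{P,C}=b$.

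**Well-posedness and recurrence.** For an input $g=(g_1,g_2)$, the loop equations are $y=Pu-g_2$ and $u=g_1+\psi(y)$. Because of the delay, they have a unique causal solution, obtained on successive unit intervals. Once $g$ vanishes, $y=Pu\le1$ and so $u=0$. One time unit later the loop is at rest. Time invariance now gives recurrence. Both $P$ and $C$ are Lipschitz on $\mathcal L_2$, since $f$ and $\psi$ are Lipschitz. ∎
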